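# Safe Domains of Attraction for Planar Discrete-Time Linear Systems with Obstacles: Hardness of Estimation and Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe domains of attraction can be estimated by certifying an ellipsoid and then enlarging it with a verified neural solution of a Zubov equation. We prove worst-case limits on this approach that already hold for exponentially stable linear systems in the plane. With two elliptical obstacles, and for every $\epsilon>0$, it is NP-hard to distinguish two extremes: the safe domain lies within the $(1+\epsilon)$-dilation of a given invariant safe ellipse of area at most $\epsilon$, or it fills a fraction at least $1-\epsilon$ of $[-1,1]^2$. Consequently, unless $\mathrm{NP}=\mathrm{coNP}$, certificates verifiable in polynomial time cannot always reach beyond that dilation, even in the second case and with unlimited training. With a single circular obstacle, approximating the safe fraction of the square is NP-hard, and we obtain conditional lower bounds on learning and representing the suitably scaled Zubov function. Complexity is measured in the binary length of the rational data. The hard instances have very slow decay, large transients, and small obstacles.

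**Index Terms.** Safety, formal verification, neural networks, computational complexity, Zubov equation

## I. Introduction

The safe domain of attraction (DOA) of a discrete-time system consists of the initial states whose trajectories approach an equilibrium without ever violating the state constraints. A quadratic Lyapunov function usually certifies a small part of this set at little cost. This paper asks how much more an efficient method can be guaranteed to certify.

Serry, Li, Zhou, Zhang, and Liu [1] characterize the safe DOA by a Zubov equation with a barrier weight. They approximate its solution by a neural network, and use formal verification to enlarge an ellipsoidal region of attraction (ROA) to a sublevel set of the network. Their constrained examples are planar systems with one or two circular obstacles. The approach has since been extended to uncertain and controlled systems [2], [3]. A natural next step would be a polynomial bound on its cost, at least in the plane.

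Known lower bounds for Lyapunov certificates do not settle this question. Checking a given ReLU Lyapunov candidate is coNP-complete [4], but a designer might find another candidate that is easy to check. Exponential degree bounds for nonlinear polynomial systems [5] concern one class of certificates.

For linear systems, the safety of a single initial state is an orbit problem. Point targets can be handled in polynomial time [6]. In dimension at most three, polyhedral targets can be handled in polynomial space [7], and semialgebraic targets are decidable [8]. For hyperplane targets, the NP-hardness proofs in [9], [10] use unbounded dimension, while the problem lies in coRP up to order four [11]. These results do not address approximation of the set of safe initial states.

In this work, we prove the following for stable planar linear systems with rational data written in binary.

1. With two elliptical obstacles, it is NP-hard to tell whether a given ellipsoidal ROA is optimal up to a dilation by $1+\epsilon$ or misses almost all of the safe DOA (Theorem 7). With one circular obstacle, it is NP-hard to approximate the safe fraction of a square (Corollary 1).
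2. With one circular obstacle, the scaled Zubov function cannot always be learned to a fixed mean-square accuracy in polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Nor does it always have accurate uniform neural approximations of polynomial length, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Theorem 9).
3. With two elliptical obstacles, unless $\mathrm{NP}=\mathrm{coNP}$, every sound polynomial-time verifier is confined on some instances to the $(1+\epsilon)$-dilation of a tiny ellipse, although almost the whole square is safe (Theorem 11). The choice of network is unrestricted.

The construction uses the ability of a discrete-time trajectory to step over an obstacle. In logarithmic coordinates, a sampled spiral lies on a translated lattice, and a thin straight obstacle becomes a curve. The hardness of finding lattice points on a parabola is due to Manders and Adleman [12], and it is our starting point. To control the whole DOA, we use polynomially many Taylor coefficients of the curve at once. We show that one parameter, the damping, can prescribe all of them modulo one. The unsafe states can then be made to follow any given sumset. We also use Chinese remaindering of the time index as in [9], [10], modulus-amplifying polynomials [13], [14], and the PCP theorem [15].

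Sections II and III fix the notation and the problem. Section IV encodes sumsets analytically, and Section V realizes them dynamically. Section VI proves the hardness of estimating the DOA. Sections VII and VIII treat neural solutions and verified ROAs, and Section IX concludes.

## II. Notation and Preliminaries

We write $[a;b]=[a,b]\cap\mathbb Z$. The Euclidean norm is $\|\cdot\|$, and $\mathbb B_2$ is its closed unit disc. For a disc $\mathcal O=c+r\mathbb B_2$, let $\mathcal O^{[a]}=c+ar\mathbb B_2$. Let $\mathbb S=[-1,1]^2$ and $\nu(Y)=\operatorname{area}(Y\cap\mathbb S)/4$.

The distance from $u$ to the nearest integer is $\langle u\rangle$. It induces the distance $\operatorname{dist}$ on $\mathbb T=\mathbb R/\mathbb Z$. A *listed sumset* is a set
$$\Sigma=G_1+\dots+G_n\subseteq\mathbb T,$$
given by explicit lists of finite sets $G_i\subseteq\mathbb Q\cap[0,1)$, each containing $0$.

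A *network* is a feedforward network of any depth, with rational weights and ReLU or $\tanh$ activations. Its *length* is the number of bits in its description. A network of length $\ell$ has Lipschitz constant at most $2^{\operatorname{poly}(\ell)}$. It can be evaluated at a rational point, to accuracy $2^{-b}$, in time polynomial in $\ell$, $b$, and the length of the point.

We use the following form of the PCP theorem.

**Theorem 1** ([15, Proposition 2.1.2]). *There are $\epsilon_0\in(0,1)$ and a polynomial-time transformation of 3CNF formulas with the following properties. In the output, every clause has three distinct variables and every variable occurs in exactly five clauses. Satisfiable inputs give satisfiable outputs. If the input is unsatisfiable, no assignment satisfies more than a fraction $1-\epsilon_0$ of the output clauses.*

## III. Problem Setup

Consider the system
$$x_{k+1}=Ax_k,\qquad k\in\mathbb Z_+,$$
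where $A\in\mathbb Q^{2\times2}$ is Schur. The safe set $\mathcal X$ is the complement of one or two closed, filled ellipses that have rational data and do not contain the origin. These data form an *instance*, whose binary length is $L$. It is a *one-disc instance* if the only obstacle is a disc $\mathcal O=c+r\mathbb B_2$. Every instance satisfies the assumptions of [1], and its safe DOA is
$$\mathcal D=\{x\in\mathbb R^2\mid A^kx\in\mathcal X\ \text{for all }k\in\mathbb Z_+\}.$$
A *safe ROA* is an invariant subset of $\mathcal D$ with the origin in its interior.

The Zubov function of [1] is
$$\mathcal W(x)=1-\exp\Big(-\sum_{k\ge0}\gamma(A^kx)\alpha(A^kx)\Big).$$
For a one-disc instance, we take the barrier of [1, Remark 1] and a scaled quadratic cost:
$$\gamma(x)=1+\frac1{\operatorname{ReLU}(\|x-c\|^2/r^2-1)},\qquad \alpha(x)=\frac{\|x\|^2}{8\operatorname{tr}P_A}.$$
Here $1/0=\infty$, and $P_A$ solves $A^\top P_AA-P_A=-I$. As with the scaling in [1, Section IX], the purpose is to keep $\mathcal W$ away from $1$ on comfortably safe states.

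**Lemma 2.** *Consider a one-disc instance and $x\in\mathbb S$. If the trajectory from $x$ enters $\mathcal O$, then $\mathcal W(x)=1$. If it avoids $\mathcal O^{[2]}$, then $\mathcal W(x)\le1/3$.*

*Proof.* In the first case, one term of the sum is infinite. In the second, $\gamma\le4/3$ along the trajectory, and $\sum_k\|A^kx\|^2=x^\top P_Ax\le2\operatorname{tr}P_A$. ∎

## IV. Encoding Sumsets

In this section, we reproduce a listed sumset by sampling a multiple of the function
$$h(v)=-\ln\cos v,\qquad |v|<\pi/2.$$
Throughout, $1/\delta$ is an integer that is at least $100$ and is written in binary.

**Lemma 3.** *Given a listed sumset $\Sigma$ and $\delta$, one can compute in polynomial time positive integers $d,Q$ and a rational polynomial $F(j)=\sum_{l=1}^d a_lj^{2l}$ such that:*

1. *$\operatorname{dist}(F(j),\Sigma)\le\delta$ for every $j\in\mathbb Z$;*
2. *for every $\sigma\in\Sigma$, some $j\in[0;Q]$ satisfies $\langle F(j)-\sigma\rangle\le\delta$.*

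*The degree $2d$ is polynomially bounded in the input length.*

*Proof.* Write $G_i=\{0,g_{i,1},\dots,g_{i,q_i}\}$. Let $p_1,\dots,p_n$ be the first $n$ primes exceeding $2\max_i|G_i|$, and let $\kappa$ be the least integer with $n3^{-\kappa}\le\delta$. For $u\in[1;q_i]$, define
$$U_{i,u}(j)=1-(j^2-u^2)^{p_i-1},\qquad I_{i,u}=1-(1-U_{i,u}^{\kappa})^{\kappa}.$$
By Fermat's little theorem, $U_{i,u}(j)$ is $1$ modulo $p_i$ if $j\equiv\pm u\pmod{p_i}$, and is $0$ otherwise. Hence $I_{i,u}(j)$ equals the same indicator modulo $p_i^\kappa$. Set
$$\widetilde F=\sum_{i,u}\frac{\lfloor p_i^\kappa g_{i,u}\rfloor}{p_i^\kappa}\,I_{i,u},\qquad F=\widetilde F-\widetilde F(0).$$
The polynomial $F$ is even. All indicators vanish at $j=0$, so $\widetilde F(0)$ is an integer.

Since $q_i<p_i/2$, at most one indicator is nonzero for each $i$. Thus $j\bmod p_i$ selects an element of $G_i$, with $0$ selected when all its indicators vanish. Modulo one, $F(j)$ is within $\sum_ip_i^{-\kappa}\le\delta$ of the sum of the selected elements. By the Chinese remainder theorem, every selection occurs for some $j\in[0;Q]$, where $Q=\prod_ip_i$.

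We may take $d=\kappa^2\max_ip_i$, padding with zero coefficients. The primes and $d$ have polynomial magnitude, and all coefficients have polynomial length. ∎

**Lemma 4.** *Let $F$ be as in Lemma 3, let $H$ be a positive integer, and put*
$$M=64dH^{2d+2}/\delta,\qquad\theta=2\pi/M.$$
*One can compute, in time polynomial in the previous input length and $\log H$, an integer $\Omega\ge\theta^{-2}$ such that*
$$\langle\Omega h(j\theta)-F(j)\rangle\le\delta\qquad\text{for all }j\in[-H;H].$$

*Proof.* The product formula for the cosine gives
$$h(v)=\sum_{l\ge1}c_lv^{2l},\qquad c_l=\frac1l\sum_{k\ge0}\Big(\frac{4}{(2k+1)^2\pi^2}\Big)^l.$$
In particular, $c_1=1/2$, $c_{l+1}\le c_l/2$, and $c_l\ge(4/\pi^2)^l/l$. Put $b_l=c_l\theta^{2l}$. Then
$$b_1=\theta^2/2,\qquad 0<b_{l+1}\le(\theta^2/2)\,b_l.$$

We use the usual successive-correction argument for lacunary sequences. Choose integers $N_d,\dots,N_1$, in that order, so that
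$$1\le N_lb_l\le3,\qquad\langle(N_l+\dots+N_d)b_l-a_l\rangle\le\theta^2.\tag{1}$$
To do so, add an integer to $a_l-(N_{l+1}+\dots+N_d)b_l$ to obtain a number $y\in[5/4,11/4]$, and take an integer $N_l$ within $1$ of $y/b_l$. Both choices have slack. The $c_l$ are rational and computable from the Taylor series of $h'=\tan$, and $\ln(1/b_l)=O(d\ln M)$. Polynomial time and precision therefore suffice.

Let $\Omega=N_1+\dots+N_d$, so that $\Omega\ge1/b_1\ge\theta^{-2}$. For each $l\le d$,
$$\sum_{k<l}N_kb_l\le3\sum_{k\ge1}(\theta^2/2)^k\le3\theta^2.$$
Together with (1), this gives $\langle\Omega b_l-a_l\rangle\le4\theta^2$ and $\Omega b_d\le4$. Since $H\theta\le1$, every integer $|j|\le H$ satisfies
$$\langle\Omega h(j\theta)-F(j)\rangle\le4d\theta^2H^{2d}+4H^{2d}\sum_{k\ge1}(\theta^2H^2/2)^k\le8d\theta^2H^{2d+2}\le\delta.$$
∎

## V. Realizing Sumsets by Obstacles

In this section, we turn a sumset into a pattern of unsafe initial states. For positive integers $K$ and $\Omega$, identify a state $x=(x_1,x_2)$ with
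$$z=x_1+\mathrm iKx_2,$$
and write $\|x\|_K=|z|$. Note that $\|x\|\le\|x\|_K\le K\|x\|$. The *phase* of a nonzero state is
$$t(x)=t(z)=\Omega\ln|z|+\frac{\arg z}{2\pi}\in\mathbb T.$$
For a positive integer $\beta$, let $\mathbb S_\beta=\{x\in\mathbb S\mid |x_2|\ge1/\beta\}$.

**Theorem 5.** *Given a listed sumset $\Sigma$, $\beta$, and $\delta$, one can compute in polynomial time integers $K,\Omega\ge1/\delta$, a matrix $A\in\mathbb Q^{2\times2}$, a rational disc $\mathcal O_1$, and a rational ellipse $\mathcal O_2$ with the following properties.*

*(a) For $x\ne0$, $(1-\delta)\|x\|_K\le\|Ax\|_K<\|x\|_K$. Both obstacles lie in $\{\|x\|_K>1-\delta\}$.*

*(b) If $x\in\mathbb S_\beta$ and $\operatorname{dist}(t(x),\Sigma)\le\delta$, the trajectory from $x$ enters $\mathcal O_1^{[1/2]}$.*

*(c) If $x\in\mathbb S_\beta$ and $\operatorname{dist}(t(x),\Sigma)\ge200\beta\delta$, the trajectory from $x$ avoids $\mathcal O_1^{[2]}\cup\mathcal O_2$.*

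*(d) If every point of $\mathbb T$ is within $\delta$ of $\Sigma$, every trajectory starting in $\{\|x\|_K\ge1+\delta\}$ enters $\mathcal O_1\cup\mathcal O_2$.*

*Proof.* Apply Lemma 3, and then Lemma 4 with $H=600\beta Q$. Put $\rho=\delta/\Omega$ and choose an integer $K$ with
$$12\beta Q\theta/\rho\le K\le13\beta Q\theta/\rho.\tag{2}$$
This is possible because $\theta/\rho\ge1/(\theta\delta)$, which also gives $K\ge1/\delta$. Define
$$\psi_0=\beta/K,\qquad\mathcal O_1=(1,0)+20\rho\,\mathbb B_2.$$
The choice of $M$ gives $H\theta\le\delta/8$ and $\theta\le\delta/(1300Q)$. Using (2) and $\Omega\ge\theta^{-2}$, we obtain $\Omega\ge1/\delta$ and
$$\Omega\psi_0\le\frac{\delta}{12Q\theta},\qquad\psi_0\le\frac{\theta}{1000},\qquad\Omega^{-2}\le\frac{\theta\psi_0}{100}.\tag{3}$$
For the last inequality, note that $\theta\psi_0\ge\delta/(13Q\Omega)$. Below we use $|\tan v|\le2|v|$ and $h(v)\le v^2$ for $|v|\le H\theta$.

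*Step 1: an ideal spiral.* Let $\eta=1/(M\Omega)$ and
$$A_\star=e^{-\eta}\begin{pmatrix}\cos\theta&-K\sin\theta\\K^{-1}\sin\theta&\cos\theta\end{pmatrix}.$$
This matrix multiplies $z$ by $\lambda=e^{-\eta+\mathrm i\theta}$. Define the *offset* $\psi(z)\in(-\theta/2,\theta/2]$ by $\psi(z)\equiv\arg z\pmod\theta$. We claim that the ideal orbit of $z\ne0$ is
$$\{\lambda^kz\mid k\in\mathbb Z_+\}=\{z'\mid0<|z'|\le|z|,\ \psi(z')=\psi(z),\ t(z')=t(z)\}.\tag{4}$$
Multiplication by $\lambda$ preserves the offset. It preserves the phase because $\Omega\eta=\theta/(2\pi)$.

Conversely, let $z'$ belong to the right-hand side. Equal offsets give $\arg z'\equiv\arg z+k_0\theta\pmod{2\pi}$ for an integer $k_0$. Equal phases then give $\Omega\ln(|z|/|z'|)=k/M$ for an integer $k\equiv k_0\pmod M$. Hence $k\ge0$ and $z'=\lambda^kz$.

For $x\in\mathbb S_\beta$, the angle between $z$ and the imaginary axis is at most $|x_1|/(K|x_2|)\le\psi_0$. Since $4$ divides $M$,
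$$x\in\mathbb S_\beta\quad\Longrightarrow\quad|\psi(z)|\le\psi_0\ \text{ and }\ 2\le|z|\le2K.\tag{5}$$

*Step 2: hitting the disc.* Suppose that $|z|\ge1+\delta$, $|\psi(z)|\le3\psi_0$, and $\operatorname{dist}(t(z),\Sigma)\le\delta$. We show that the ideal orbit contains a state within Euclidean distance $7\rho$ of $(1,0)$.

By Lemmas 3 and 4, some $j\in[0;Q]$ satisfies $\langle t(z)-\Omega h(j\theta)\rangle\le3\delta$. Put $v=j\theta+\psi(z)$, so that $|v|\le2Q\theta$. The mean value theorem and (3) give
$$\Omega|h(v)-h(j\theta)|\le3\Omega\psi_0\cdot4Q\theta\le\delta.$$
Also $|v|/(2\pi)\le\delta$. Hence there is a real $u$ with $|u|\le5\rho$ such that
$$\Omega(h(v)+u)+\frac v{2\pi}\equiv t(z)\pmod1.$$
The point
$$z'=e^{h(v)+u+\mathrm iv}=e^u(1+\mathrm i\tan v)\tag{6}$$
has the same phase and offset as $z$, and $|z'|\le e^{v^2+5\rho}\le1+\delta$. By (4), it lies on the ideal orbit. The corresponding state is $(e^u,e^u\tan v/K)$. We have $|e^u-1|\le6\rho$, and (2) gives $|e^u\tan v|/K\le8Q\theta/K\le\rho$.

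*Step 3: missing the disc.* Suppose that $|\psi(z)|\le\psi_0$ and that the ideal orbit contains a state within Euclidean distance $41\rho$ of $(1,0)$. We show that $\operatorname{dist}(t(z),\Sigma)<200\beta\delta$.

Write this orbit point in the form (6), with $|v|<\pi/2$. Then
$$|u|\le42\rho,\qquad|v|\le|\tan v|\le42K\rho\le546\beta Q\theta.$$
Thus $v=j\theta+\psi(z)$ for an integer $|j|\le H$. By (3),
$$\Omega|h(v)-h(j\theta)|\le\Omega\psi_0\cdot2H\theta\le100\beta\delta.$$
Lemmas 3 and 4 give $\operatorname{dist}(\Omega h(j\theta),\Sigma)\le2\delta$. Since $t(z)\equiv\Omega h(v)+\Omega u+v/(2\pi)$,
$$\operatorname{dist}(t(z),\Sigma)\le2\delta+100\beta\delta+42\delta+\delta<200\beta\delta.$$

*Step 4: catching the other offsets.* Distances in this step are measured in the $z$-plane. Let $z_2=-e^{\mathrm i\theta/2}$ and $R_k=\sin(\theta/2-k\psi_0)$ for $k=1,2,3$. By (3),
$$R_1-R_2\ge0.9\psi_0,\qquad R_2-R_3\ge0.9\psi_0,\qquad R_3\ge\theta/4.$$
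The offset of $z_2$ is $\theta/2$. If $|\psi(z)|\le\psi_0$, every point of the ideal orbit makes an angle of at least $\theta/2-\psi_0$ with $z_2$. Its distance from $z_2$ is therefore at least $R_1$.

Now suppose that $|\psi(z)|\ge3\psi_0$ and $|z|\ge1$. Some ray with offset $\psi(z)$ makes the angle $a=\theta/2-|\psi(z)|$ with $z_2$. By (4), the ideal orbit has a point on this ray with modulus in $(e^{-1/\Omega}\cos a,\cos a]$. By (3), the distance from this point to $z_2$ is at most
$$\sqrt{\sin^2a+\Omega^{-2}}\le\sqrt{R_3^2+\theta\psi_0/100}\le R_3+\psi_0/50.$$

Let $\mathcal O_2$ be a closed disc in the $z$-plane whose rational center and radius are within $\psi_0/10$ of $z_2$ and $R_2$, respectively. In state coordinates it is a rational ellipse. Ideal orbits of the first kind avoid $\mathcal O_2$, and those of the second kind enter it. Both conclusions survive moving each orbit point by at most $\psi_0/10$.

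*Step 5: rounding the matrix.* Put $\zeta=\min\{\rho,\psi_0/10\}$. Choose a rational $A$ with $\|A-A_\star\|_K\le\eta\zeta/(8K)$ in the induced norm. Polynomially many bits suffice. Both matrices have norm at most $1-\eta/4$, so telescoping gives
$$\|A^k-A_\star^k\|_K\le k(1-\eta/4)^{k-1}\|A-A_\star\|_K\le\frac4\eta\|A-A_\star\|_K\le\frac{\zeta}{2K}.$$
Consequently,
$$\|A^kx-A_\star^kx\|_K\le\zeta\qquad\text{for all }k\in\mathbb Z_+\text{ and }\|x\|_K\le2K.\tag{7}$$

We also have $\|Ax\|_K\ge(1-2\eta)\|x\|_K$. Moreover, $|z|\ge1-20\rho$ on $\mathcal O_1$ and $|z|\ge1-\theta$ on $\mathcal O_2$. This proves (a). Property (b) follows from (5), Step 2, and (7). Property (c) follows from (5), Steps 3 and 4, and (7).

For (d), property (a) shows that the trajectory visits a state with $1+\delta\le|z|\le2K$. From that state, apply Step 2 if $|\psi(z)|\le3\psi_0$, and Step 4 otherwise. The conclusion follows from (7). ∎

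## VI. Hardness of Estimating the DOA

In this section, we apply Theorem 5 to sumsets that either fill a cyclic group or occupy an exponentially small part of it.

**Lemma 6.** *There is a constant integer $B\ge2$ with the following property. Given a 3CNF formula $\Phi$ and an integer $m_0$ in unary, one can compute in polynomial time an integer $m\ge m_0$ and a listed sumset $\Sigma\subseteq B^{-m}\mathbb Z/\mathbb Z$ such that:*

1. *if $\Phi$ is satisfiable, then $\Sigma=B^{-m}\mathbb Z/\mathbb Z$;*
2. *if $\Phi$ is unsatisfiable, then $|\Sigma|\le2^{-m}B^m$.*

*Proof.* Apply Theorem 1 and take enough disjoint copies of the output to obtain $m\ge m_0$ clauses. This preserves the gap. There are $n\le m$ variables. Fix $B$ with $B^{\epsilon_0}\ge12$, and number the clauses $1,\dots,m$. For a literal $\ell$, let
$$G(\ell)=\Big\{\sum_{k:\ \text{clause }k\text{ contains }\ell}u_kB^{-k}\ \Big|\ u_k\in[0;B-1]\Big\}.$$
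For the variable $y_i$, put $G_i=G(y_i)\cup G(\neg y_i)$. This set contains $0$ and has at most $2B^5$ elements.

Given a satisfying assignment, choose one true literal in each clause and let it supply that clause's digit. Every string of $m$ base-$B$ digits is obtained.

In general, every element of $\Sigma$ arises by choosing one literal for each variable, and hence from some assignment. It has the form $\sum_ku_kB^{-k}$ with integers $0\le u_k<3B$, where $u_k=0$ for every clause that the assignment violates. If $\Phi$ is unsatisfiable, it follows that
$$|\Sigma|\le2^n(3B)^{(1-\epsilon_0)m}\le(6B^{-\epsilon_0})^mB^m\le2^{-m}B^m.$$
∎

**Theorem 7.** *Given a 3CNF formula $\Phi$ and $\epsilon=2^{-s}$, with $s\ge1$ in unary, one can compute in polynomial time a Schur matrix $A\in\mathbb Q^{2\times2}$, a disc $\mathcal O_1$, and ellipses $\mathcal O_2,\mathcal E$, all with rational data, such that the following holds. Let $\mathcal D_1$ be the safe DOA for the obstacle $\mathcal O_1$, and let $\mathcal D_2\subseteq\mathcal D_1$ be the safe DOA for the two obstacles $\mathcal O_1,\mathcal O_2$.*

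1. *$\mathcal E$ is a sublevel set of a quadratic Lyapunov function, is a safe ROA for both instances, and has area at most $\epsilon$.*
2. *If $\Phi$ is satisfiable, then $\nu(\mathcal D_1)\le\epsilon$ and*
$$\mathcal E\subseteq\mathcal D_2\subseteq(1+\epsilon)\mathcal E.$$
3. *If $\Phi$ is unsatisfiable, then*
$$\nu(\mathcal D_1)\ge\nu(\mathcal D_2)\ge1-\epsilon,$$
*and the Zubov function of the one-disc instance satisfies $\nu(\{\mathcal W\le1/3\})\ge1-\epsilon$.*

*Proof.* Apply Lemma 6 with $m_0=2s+12$, and Theorem 5 with $\delta=B^{-m}$ and $\beta=2/\epsilon$. Note that $\delta\le\epsilon/4096$. Let $\mathcal E=\{\|x\|_K\le1-\delta\}$. By property (a), $A$ is Schur, $\|x\|_K^2$ is a Lyapunov function, and $\mathcal E$ is a safe ROA. Its area is at most $\pi/K\le\pi\delta\le\epsilon$.

Suppose that $\Phi$ is satisfiable. Then every phase is within $\delta$ of $\Sigma$. By (b), $\mathcal D_1$ is disjoint from $\mathbb S_\beta$, so $\nu(\mathcal D_1)\le\epsilon/2$. By (d),
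$$\mathcal D_2\subseteq\{\|x\|_K<1+\delta\}\subseteq(1+\epsilon)\mathcal E.$$

Suppose that $\Phi$ is unsatisfiable. The set $Z=\{t\in\mathbb T\mid\operatorname{dist}(t,\Sigma)<200\beta\delta\}$ has length
$$|Z|\le400\beta\delta|\Sigma|\le800\cdot2^{-m}/\epsilon\le\epsilon/4.$$
Write a uniformly distributed point of $\mathbb S$ as $x=e^{-y/\Omega}\bar x$, with $\bar x\in\partial\mathbb S$ and $y\ge0$. Then $t(x)=t(\bar x)-y$. Conditionally on $\bar x$, the density of $y$ is $(2/\Omega)e^{-2y/\Omega}$, which varies by a factor of at most $2$ on each unit interval. Hence
$$\nu(\{x\mid t(x)\in Z\})\le2|Z|\le\epsilon/2.$$
Also $\nu(\mathbb S\setminus\mathbb S_\beta)=\epsilon/2$. By (c), the trajectories from all remaining points of $\mathbb S$ avoid $\mathcal O_1^{[2]}\cup\mathcal O_2$. Lemma 2 gives the assertion about $\mathcal W$. ∎

**Corollary 1.** *For one-disc instances, it is NP-hard to approximate $\nu(\mathcal D)$ within any fixed additive error below $1/2$. For some constant $c>0$, it is also NP-hard to approximate it within a factor $2^{L^c}$.*

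*Proof.* For the first claim, take a sufficiently large constant $s$ in Theorem 7. For the second, take $s$ equal to the length of $\Phi$. Then $L\le s^C$ for a constant $C$, and the two cases differ by a factor of at least $2^{s-1}$. The value $c=1/(2C)$ works for all sufficiently long formulas. ∎

To bound network size, we also need instances in which the initial state alone carries the input. The next proof uses subset sum with fixed weights, whose hardness was studied by Lobstein [16].

**Proposition 8.** *There are one-disc instances $\Gamma_q$, $q\ge3$, computable in time polynomial in $q$, with the following property. Given a family $\mathcal F$ of three-element subsets of $[1;q]$, one can compute in polynomial time a rational point $x_{\mathcal F}\in\mathbb S$ whose trajectory enters $\mathcal O^{[1/2]}$ if $\mathcal F$ contains an exact cover of $[1;q]$, and avoids $\mathcal O^{[2]}$ otherwise.*

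*Proof.* List all three-element subsets as $S_1,\dots,S_J$. Put $b=J+2$ and
$$g_l=b^{-(q+l)},\qquad g_l'=g_l+\sum_{k\in S_l}b^{-k}.$$
Let $\Sigma$ be the sum of all the sets $\{0,g_l\}$ and $\{0,g_l'\}$, and let
$$t_{\mathcal F}=\sum_{k=1}^qb^{-k}+\sum_{S_l\in\mathcal F}g_l.$$
No base-$b$ carries occur in these sums. A representation of $t_{\mathcal F}$ must use exactly one of $g_l,g_l'$ when $S_l\in\mathcal F$, and neither otherwise. It is valid exactly when the triples for which $g_l'$ is used cover each element once. Thus $t_{\mathcal F}\in\Sigma$ if an exact cover exists, and $\operatorname{dist}(t_{\mathcal F},\Sigma)\ge b^{-(q+J)}$ otherwise.

Apply Theorem 5 with $\beta=2$ and $\delta=b^{-(q+J)}/1000$, and keep only the obstacle $\mathcal O=\mathcal O_1$. This defines $\Gamma_q$. Since $t(0,y)=\Omega\ln(Ky)+1/4$ and $\Omega\ge100$, we can compute a rational $y\in[1/2,1]$ with $\langle t(0,y)-t_{\mathcal F}\rangle\le\delta$. Properties (b) and (c) apply to $x_{\mathcal F}=(0,y)$. ∎

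Exact cover by three-element sets is NP-complete [17]. Membership in the safe DOAs of the instances $\Gamma_q$ is therefore coNP-hard.

**Remark 1.** Slow decay is necessary for this membership result. With $T=\operatorname{tr}P_A$, the Lyapunov equation gives $\|A^k\|^2\le T(1-1/T)^k$. For $x\in\mathbb S$, only the first $T\operatorname{poly}(L)$ steps can meet an obstacle. Exact simulation thus decides membership in time polynomial in $T$, $L$, and the length of $x$. Unless $\mathrm P=\mathrm{NP}$, the dependence on $T$ cannot be made polylogarithmic.

## VII. Lower Bounds for Neural Solutions

In this section, we consider neural approximation of $\mathcal W$, with $\alpha$ and $\gamma$ as in Section III. No loss function or training method is prescribed.

**Theorem 9.**

1. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm returns, for every one-disc instance and with probability at least $2/3$, a network $W_N$ satisfying*
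$$\frac14\int_{\mathbb S}(W_N-\mathcal W)^2\,dx\le\frac1{100}.$$
2. *Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the instances $\Gamma_q$ admit no sequence of networks of length polynomial in $q$ with $\sup_{\mathbb S}|W_N-\mathcal W|\le0.3$.*

*Proof.* For the first claim, run the algorithm on the one-disc instance of Theorem 7 with $\epsilon=1/16$. When it succeeds, Markov's inequality gives $|W_N-\mathcal W|\le0.3$ outside a fraction $1/9$ of $\mathbb S$. On more than four fifths of $\mathbb S$, we then have $W_N\ge0.7$ if $\Phi$ is satisfiable, and $W_N\le0.64$ if it is not.

Partition $\mathbb S$ into equal dyadic cells on which $W_N$ varies by at most $0.01$. Their centers have polynomial length. Evaluate $W_N$ to accuracy $0.01$ at a sufficiently large constant number of random centers, compare each value with $2/3$, and take a majority vote. This decides satisfiability with bounded error.

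For the second claim, Lemma 2 and Proposition 8 give $W_N(x_{\mathcal F})\ge0.7$ if an exact cover exists, and $W_N(x_{\mathcal F})\le0.64$ otherwise. The network depends only on $q$, so it is polynomial-length advice for an NP-complete problem. ∎

## VIII. Lower Bounds for Verified Safe ROAs

In this section, we allow unlimited effort in finding a certificate and charge only for its length and verification.

Following [1, Section X], a *certificate* consists of a box $\mathbb X$, an origin-centered ellipse $\mathbf V\subseteq\mathbb X$, a network $W_N$, levels $0<w_1<w_2$, and a margin $\tau>0$, all with rational data. The box may be much larger than $\mathbb S$. The certificate is *valid* if $\mathbf V$ is a safe ROA and, for all $x\in\mathbb X$,
$$
\begin{aligned}
W_N(x)\le w_1&\ \Longrightarrow\ x\in\mathbf V,\\
x\in\mathbf V&\ \Longrightarrow\ W_N(x)\le w_2,\\
w_1\le W_N(x)\le w_2&\ \Longrightarrow\ x\in\mathcal X,\ \ Ax\in\mathbb X,\ \ W_N(Ax)\le W_N(x)-\tau.
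\end{aligned}
$$
Its *region* is $\mathbf W=\{x\in\mathbb X\mid W_N(x)\le w_2\}$. As shown in [1], the region of a valid certificate is a safe ROA: trajectories from it remain safe and reach $\mathbf V$ in finitely many steps.

**Lemma 10.** *There is a polynomial-time test, taking a certificate and a rational point, with the following properties for every valid certificate.*

1. *Every point that passes belongs to $\mathcal D$.*
2. *If $x\in\mathbf W$ is rational, then $Ax$ passes.*
3. *For every $x\in\mathbf W$ and $b\ge1$, some passing point lies within $2^{-b}$ of $Ax$ and has length polynomial in $b$ and the certificate length.*

*Proof.* A point $y$ passes if $y\in\mathbf V$, or if $y\in\mathbb X$ and an evaluation of $W_N(y)$ to accuracy $\tau/4$ is at most $w_2-\tau/2$. Every passing point lies in $\mathbf W\subseteq\mathcal D$.

For $x\in\mathbf W$, validity implies that either $Ax\in\mathbf V$, or $Ax\in\mathbb X$ and $W_N(Ax)\le w_2-\tau$. This proves the second claim.

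For the third, suppose first that $Ax\in\mathbf V$. Shrink $Ax$ slightly toward the origin and round within $\mathbf V$. Polynomial precision suffices, since the logarithms of the semiaxes are polynomially bounded in absolute value. In the other case, round $Ax$ within the rational box $\mathbb X$, finely enough to change $W_N$ by at most $\tau/4$. The Lipschitz bound of Section II again permits polynomial precision. ∎

A *sound verifier* is any algorithm that receives an instance, a certificate, and possibly an auxiliary proof, and accepts only if the certificate is valid.

**Theorem 11.** *Assume $\mathrm{NP}\ne\mathrm{coNP}$. Fix a rational $\epsilon\in(0,1)$, a sound verifier, and a polynomial $p$. There are infinitely many instances with two obstacles, each having an ellipsoidal safe ROA $\mathcal E$, such that*
$$\nu(\mathcal D)\ge1-\epsilon,\qquad\operatorname{area}(\mathcal E)\le\epsilon,$$
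*and every certificate of length at most $p(L)$ that the verifier accepts within $p(L)$ steps satisfies*
$$\mathbf W\subseteq(1+\epsilon)\mathcal E.$$

*Proof.* Use the two-obstacle instances of Theorem 7 with a fixed $s$ such that $2^{-s}\le\epsilon/8$. Those arising from unsatisfiable formulas satisfy the two area bounds. Suppose that all but finitely many of them have a certificate, accepted within the stated limits, whose region contains a point $x\notin(1+\epsilon)\mathcal E$.

These instances satisfy Theorem 5(a) with $\delta\le\epsilon/8$, so $Ax\notin(1+\epsilon/2)\mathcal E$. By Lemma 10, there is a passing rational point $y$ of polynomial length with $\|y-Ax\|\le\epsilon/(8K)$. Then $\|y-Ax\|_K\le\epsilon/8$, and hence $y\notin(1+\epsilon/4)\mathcal E$.

This gives a nondeterministic polynomial-time algorithm for unsatisfiability. Given $\Phi$, construct the instance, and guess a certificate, an auxiliary proof, and a point $y$. Check that the verifier accepts within $p(L)$ steps, that $y$ passes, and that $y\notin(1+\epsilon/4)\mathcal E$. Store the finitely many exceptional instances in a table.

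If $\Phi$ is unsatisfiable, the algorithm accepts for some guess. If $\Phi$ is satisfiable, acceptance would give $y\in\mathcal D\subseteq(1+\epsilon/8)\mathcal E$, which is impossible. Thus $\mathrm{coNP}\subseteq\mathrm{NP}$, contrary to the assumption. ∎

**Remark 2.** The last part of this proof uses only a short, efficiently checkable proof that a rational point of polynomial length belongs to $\mathcal D$. It therefore applies to every sound method that supplies such proofs, whether it uses sums of squares, multi-step Lyapunov conditions, or backward reachable sets.

Even free verification does not guarantee short certificates for a prescribed sublevel set of $\mathcal W$.

**Proposition 12.** *Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the instances $\Gamma_q$ admit no sequence of valid certificates of length polynomial in $q$ whose regions contain $\{x\in\mathbb S\mid\mathcal W(x)\le1/3\}$.*

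*Proof.* Use such a certificate as advice. If $\mathcal F$ has no exact cover, then $x_{\mathcal F}\in\mathbf W$ by Lemma 2 and Proposition 8. Hence $x_{\mathcal F}\in\mathcal X$ and $Ax_{\mathcal F}$ passes the test of Lemma 10. If $\mathcal F$ has an exact cover, then $x_{\mathcal F}\notin\mathcal D$, so one of these two checks fails. Exact cover is therefore in $\mathrm{P/poly}$. ∎

## IX. Conclusion

We have shown that a stable planar linear system with a circular obstacle can reproduce any listed sumset, to prescribed accuracy, in its pattern of unsafe initial states. With a second, elliptical obstacle, it is NP-hard to tell whether the safe DOA is essentially a given small ellipse or fills almost all of a square. Unless $\mathrm{NP}=\mathrm{coNP}$, the enlargement stage of [1] therefore cannot be guaranteed to reach beyond a dilation by $1+\epsilon$ with verification time polynomial in the input length.

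These are worst-case results for slowly decaying, badly conditioned systems, and they are consistent with the good performance reported in [1]. We have not determined whether the inclusion $\mathcal D\subseteq(1+\epsilon)\mathcal E$ in Theorem 7 can be obtained with a single obstacle.
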